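\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{defin}[theo]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}
\newtheorem{eg}[theo]{Example}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Pol}{\mathbb{C}\langle x\rangle}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\title{Strong first-order optimality conditions for non-commutative optimization problems with commuting parties}
\author{Claude}
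\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ara\'ujo, Klep, Garner, V\'ertesi and Navascu\'es introduced essential, weak, normed and strong Karush--Kuhn--Tucker conditions for non-commutative polynomial optimization. They proved the essential conditions for all problems, and the normed ones for Archimedean problems with a Mangasarian--Fromovitz qualification. We prove the strong conditions under a weaker qualification and without Archimedeanity. They persist when any number of qualified systems are joined by commutation relations, so they hold in every Bell problem. The multipliers are bounded for one system, and an example shows that for two systems they may have to be unbounded. For two systems of equality constraints they are always bounded as bilinear forms, with a dimension-free constant. We also characterize the solutions with bounded multipliers, show that for Archimedean problems their existence is equivalent to the normed conditions, and give a universally valid condition that is strictly stronger than the essential one.
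\end{abstract}

\tableofcontents

\section{Introduction}

A non-commutative polynomial optimization (NPO) problem asks for the smallest average of a polynomial in operator variables, when the operators obey given polynomial equations and inequalities and the Hilbert space is not fixed in advance. Quantum values of Bell functionals and ground state energies are of this form. They are usually bounded through hierarchies of semidefinite programs (SDPs) \cite{NPA,PNA}.

Ara\'ujo et al.\ \cite{AKGVN} showed that these hierarchies can be tightened with non-commutative Karush--Kuhn--Tucker (ncKKT) conditions, of which they define four versions. In the strong version the Lagrange multipliers are functionals on the algebra generated by the optimal operators, so they respect every relation that these operators satisfy. The authors prove that: (a) essential ncKKT always holds \cite[Thm.~4.1]{AKGVN}; (b) normed ncKKT holds for Archimedean problems with a Mangasarian--Fromovitz qualification, ncMFCQ \cite[Thm.~4.17]{AKGVN}; (c) strong ncKKT holds if the optimal bound has an exact sum-of-squares certificate \cite[Thm.~4.19]{AKGVN}.

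They report that their argument for (b) could not be pushed to the strong conditions, and they leave open whether the normed and strong conditions differ. They also leave out Bell problems. There the commutation relations between the parties stand in the way of (b), and the certificate in (c) need not exist \cite{Fanizza}. For such problems they derive partial conditions, in which each party is varied inside its own algebra \cite[Thms.~5.1, 5.2]{AKGVN}, and they suggest that the full problem satisfies only essential ncKKT.

In this paper we strengthen (a), (b) and (c). The definition of strong ncKKT in \cite{AKGVN} does not ask the multipliers to be continuous, although the discussion around it takes them to be. We keep the two readings apart and call the second \emph{bounded strong ncKKT}. They justify the same SDP constraints at every finite level (Remark~\ref{rem:sdp}).

Our main result, Theorem~\ref{thm:main}, improves (b). We relax ncMFCQ to a condition called regularity, drop Archimedeanity, and obtain bounded strong ncKKT. Moreover, strong ncKKT holds whenever the variables fall into commuting blocks, each with regular constraints. This covers all Bell problems, with any number of parties. Boundedness cannot be added to the second statement (Proposition~\ref{prop:counter}). For two blocks with equality constraints, however, the multipliers obey a dimension-free bilinear estimate, and they are bounded if one block has irreducible representations of bounded dimension (Theorem~\ref{thm:bilinear}). We do not settle boundedness for general Bell problems.

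As for (c), Theorem~\ref{thm:char} replaces the certificate by a necessary and sufficient condition, and shows that normed and bounded strong ncKKT coincide for Archimedean problems. As for (a), Theorem~\ref{thm:asym} gives a condition that holds at every solution of every problem and is strictly stronger than essential ncKKT.

Several of our tools are classical. The criterion in Theorem~\ref{thm:char} is a form of the link between multipliers, calmness and exact penalties \cite{Clarke,Burke}. Theorem~\ref{thm:asym} is modelled on sequential optimality conditions \cite{AMS,BKMW}, and regularity on constant rank relaxations of the Mangasarian--Fromovitz condition \cite{KMO}. The standard multiplier rule in Banach spaces \cite{ZK} needs the derivative of the equality constraints to be surjective, which fails for commutation relations. We treat those with a K\"unneth formula and with a second-order estimate in the spirit of Glaeser's inequality \cite{Glaeser}. Second-order perturbations of Bell strategies have been used for other purposes in \cite{BSB,CO}.

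\textbf{Guide to the paper.} Section~\ref{sec:back} recalls the ncKKT conditions. Section~\ref{sec:first} contains the results that need no qualification. The main theorem is proved in Section~\ref{sec:cq}, and the size of the multipliers is studied in Section~\ref{sec:bounds}. Section~\ref{sec:app} treats Bell problems and group relations.

\section{Background on non-commutative polynomial optimization}\label{sec:back}

Let $\Pol$ be the $*$-algebra of polynomials in Hermitian non-commuting variables $x=(x_1,\dots,x_n)$. Given Hermitian polynomials $f$, $g=(g_1,\dots,g_m)$ and $h=(h_1,\dots,h_{m'})$, consider
\begin{equation}\label{eq:npo}
p^\star:=\inf_{\mathcal H,X,\psi}\psi(f(X))\quad\text{s.t.}\quad g_i(X)\ge0,\quad h_j(X)=0\quad\forall i,j,
\end{equation}
where $X$ is a tuple of bounded Hermitian operators on $\mathcal H$ and $\psi$ is a state. We write $\A(X)$ for the unital $*$-algebra generated by $X$ and $C^*(X)$ for its norm closure. A subscript $\mathrm h$ denotes Hermitian elements, and the norm of a tuple is the largest norm of an entry. A \emph{solution} is a pair $(X,\psi)$ attaining $p^\star$. Only the restriction of $\psi$ to $C^*(X)$ matters. Note that $f(Y)\ge p^\star$ for every feasible tuple $Y$ in any unital $C^*$-algebra.

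Let $M$ be the quadratic module generated by $g$ and $I$ the two-sided ideal generated by $h$. The problem is \emph{Archimedean} if $K-\sum_kx_k^2\in M+I$ for some $K$. One relaxes \eqref{eq:npo} by minimizing $\sigma(f)$ over unital functionals $\sigma$ on $\Pol$ that are non-negative on $M$ and vanish on $I$. A minimizer is called bounded if its GNS operators are bounded, and then it comes from a solution. For Archimedean problems all feasible $\sigma$ are bounded and the relaxation is exact \cite{PNA}.

The gradient of $s\in\Pol$ at $X$ in the direction $p$ is $\nabla_Xs(p):=\frac{d}{dt}s(X+tp)|_{t=0}$. Writing $[c,X]=([c,X_k])_k$, we have $\nabla_Xs([c,X])=[c,s(X)]$.

\begin{defin}\label{def:strong}
\emph{Multipliers} for a solution $(X,\psi)$ are positive functionals $\mu_i$ on $C^*(X)$ and Hermitian linear functionals $\lambda_j$ on $\A(X)$ such that
\begin{subequations}\label{eq:kkt}
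\begin{gather}
\mu_i(g_i(X))=0\quad\forall i,\label{eq:slack}\\
\psi(\nabla_Xf(p))=\sum_i\mu_i(\nabla_Xg_i(p))+\sum_j\lambda_j(\nabla_Xh_j(p))\quad\forall p\in\A(X)^n.\label{eq:stat}
\end{gather}
\end{subequations}
They are \emph{bounded} if $\|(\mu,\lambda)\|:=\sum_i\|\mu_i\|+\sum_j\|\lambda_j\|<\infty$. The problem satisfies \emph{(bounded) strong ncKKT} if every solution has (bounded) multipliers.
\end{defin}

This is \cite[Def.~3.14]{AKGVN}, except that we always require the $\mu_i$ to be continuous. It suffices to check \eqref{eq:stat} for Hermitian $p$. For bounded multipliers it extends to $p\in C^*(X)^n$.

\emph{Weak ncKKT} asks, for each bounded minimizer $\sigma$ of the relaxation, for Hermitian functionals on $\Pol$ that satisfy \eqref{eq:kkt} with $(x,\sigma)$ in place of $(X,\psi)$. They must vanish on $I$, and the $\mu_i$ must be non-negative on $M$. \emph{Normed ncKKT} also asks each $\lambda_j$ to be a difference of two functionals that vanish on $I$ and are non-negative on $M$. Composing with evaluation at $X$ shows that strong implies weak. By the Jordan decomposition, bounded strong implies normed.

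\begin{remark}\label{rem:sdp}
Let $(X,\psi)$ have multipliers, bounded or not. The polynomials in $X$ of degree at most $2k$ form a finite-dimensional space. By the Hahn--Banach theorem and the Jordan decomposition, $\lambda_j$ agrees on it with a difference of two positive functionals on $C^*(X)$. So strong ncKKT justifies the SDP constraints of normed ncKKT at every level $k$. It also allows one to impose on these functionals any further polynomial equation or inequality that $X$ is known to satisfy.
\end{remark}

Call $q\in\Pol^n_{\mathrm h}$ a \emph{tangent field} if $\nabla_xh_j(q)\in I$ for all $j$. \emph{Essential ncKKT} is a truncated form of weak ncKKT in which positivity may fail by an arbitrarily small amount \cite[Def.~3.17]{AKGVN}. We only need that the proof of \cite[Thm.~4.1]{AKGVN} derives it from the following property of $(X,\psi)$:
\begin{equation}\label{eq:ess}
\begin{gathered}
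\psi(\nabla_Xf(q(X)))\ge0\ \text{ for every tangent field $q$ such that}\\
\nabla_xg_i(q)+s_ig_i+g_is_i^*\in M+I\ \text{ for all $i$ and some $s_i\in\Pol$}.
\end{gathered}
\end{equation}

\section{First-order optimality conditions}\label{sec:first}

We first need a measure of infeasibility. For a unital $C^*$-algebra $\cC$ and $(G,H)\in\cC_{\mathrm h}^m\times\cC_{\mathrm h}^{m'}$, put
\[
N(G,H):=\min\{\delta\ge0:\ G_i+\delta\ge0,\ \|H_j\|\le\delta\ \ \forall i,j\},\qquad v(Y):=N(g(Y),h(Y)).
\]
The function $N$ is sublinear and Lipschitz. A real linear functional $\Lambda$ satisfies $\Lambda\le KN$ if and only if
\begin{equation}\label{eq:dual}
\Lambda(G,H)=-\sum_i\mu_i(G_i)-\sum_j\lambda_j(H_j),\qquad\mu_i\ge0,\quad\|(\mu,\lambda)\|\le K.
\end{equation}
For the forward implication, test on $G\ge0$, $H=0$, and then on $G_i=-1$, $\|H_j\|\le1$.

\subsection{Bounded multipliers}

\begin{theo}\label{thm:char}
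\begin{enumerate}[\rm(a)]
\item A solution $(X,\psi)$ has multipliers with $\|(\mu,\lambda)\|\le K$ if and only if, for every $p\in\A(X)^n_{\mathrm h}$,
\begin{equation}\label{eq:calm}
\psi(f(X+tp))+Kv(X+tp)\ge p^\star-o(t)\qquad(t\searrow0).
\end{equation}
\item An Archimedean problem satisfies normed ncKKT if and only if it satisfies bounded strong ncKKT.
\end{enumerate}
\end{theo}

If $f-p^\star\in M+I$, then $f(Y)\ge p^\star-Kv(Y)$ for $Y$ near $X$ and some $K$. So part (a) contains \cite[Thm.~4.19]{AKGVN}. The proof uses the Mazur--Orlicz form of the Hahn--Banach theorem.

\begin{lemma}\label{lem:HB}
Let $S$ be sublinear on a real vector space $W$. Let $D\subset W\times\RR$ be a convex cone containing $0$, with $r+S(w)\ge0$ for all $(w,r)\in D$. Then some linear $\Lambda\le S$ satisfies $r+\Lambda(w)\ge0$ on $D$.
\end{lemma}
\begin{proof}
The function $S'(u):=\inf_{(w,r)\in D}(S(u+w)+r)$ is at least $-S(-u)$, hence finite, and it is sublinear. Also $S'\le S$, and $S'(-w)\le r$ for $(w,r)\in D$. Take any linear $\Lambda\le S'$.
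\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
(a) We have $v(X+tp)/t=N(\nabla_Xg(p)+g(X)/t,\nabla_Xh(p))+O(t)$, and adding positive elements to the first argument cannot increase $N$. Hence \eqref{eq:calm} is equivalent to
\begin{equation}\label{eq:lin}
\psi(\nabla_Xf(p))+KN\big(\nabla_Xg(p)+\beta g(X),\nabla_Xh(p)\big)\ge0\qquad\forall\beta\ge0.
\end{equation}
By \eqref{eq:dual}, multipliers of norm at most $K$ give \eqref{eq:lin}. Conversely, if \eqref{eq:lin} holds for all Hermitian $p$, Lemma~\ref{lem:HB} gives $(\mu,\lambda)$ as in \eqref{eq:dual} with
\[
\psi(\nabla_Xf(p))\ge\sum_i\mu_i\big(\nabla_Xg_i(p)+\beta g_i(X)\big)+\sum_j\lambda_j(\nabla_Xh_j(p)).
\]
Taking $p=0$ gives \eqref{eq:slack}. Taking $\beta=0$ and $\pm p$ gives \eqref{eq:stat}.

(b) One direction was noted in Section~\ref{sec:back}. For the other, let $\cU$ be the $C^*$-algebra obtained from $\Pol$ with the seminorm $\sup\{\|s(Y)\|:Y\text{ feasible}\}$. By Archimedeanity and the GNS construction, every functional that vanishes on $I$ and is non-negative on $M$ defines a positive functional on $\cU$.

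Let $(X,\psi)$ be a solution and $\pi:\cU\to C^*(X)$ the quotient map. The normed multipliers of $\sigma=\psi\circ\pi$ are bounded on $\cU$, so they and $\sigma$ extend to normal functionals on $\cU^{**}$. By weak$^*$ continuity, the stationarity equation holds for all $p\in(\cU^{**})^n$.

The weak$^*$ closure of $\ker\pi$ is $(1-z)\cU^{**}$ for a central projection $z$, and $\sigma(z\,\cdot)=\sigma$. Replacing $p$ by $zp$ shows that $\mu_i(z\,\cdot)$ and $\lambda_j(z\,\cdot)$ satisfy the stationarity equation too. They vanish on $\ker\pi$, so they are bounded functionals on $C^*(X)$. Finally, $\mu_i(z\,\cdot)$ is positive and $0\le\mu_i(zg_i)\le\mu_i(g_i)=0$.
\end{proof}

\subsection{Asymptotic strong conditions}

Multipliers need not exist, as $\min\{x:x^2=0\}$ shows. However, the bounded strong conditions always hold approximately at nearby tuples of the same $C^*$-algebra, with the same state.

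\begin{theo}\label{thm:asym}
Let $(X,\psi)$ be a solution of any NPO problem and let $\epsilon>0$. There are $Y\in C^*(X)^n_{\mathrm h}$ with $\|Y-X\|\le\epsilon$, positive functionals $\mu_i$ and bounded Hermitian functionals $\lambda_j$ on $C^*(X)$ such that, with $\delta=v(Y)$,
\begin{subequations}\label{eq:asym}
\begin{gather}
\mu_i(g_i(Y)+\delta)=0\quad\forall i,\qquad\delta\,\|(\mu,\lambda)\|\le\epsilon,\label{eq:asym1}\\
\Big|\psi(\nabla_Yf(p))-\sum_i\mu_i(\nabla_Yg_i(p))-\sum_j\lambda_j(\nabla_Yh_j(p))\Big|\le\epsilon\|p\|\quad\forall p\in C^*(X)^n_{\mathrm h}.\label{eq:asym2}
\end{gather}
\end{subequations}
As a condition on feasible pairs, the existence of such data for all $\epsilon>0$ implies \eqref{eq:ess}, and it is not implied by \eqref{eq:ess}.
\end{theo}
\begin{proof}
Let $\cC=C^*(X)$ and let $B\subset\cC^n_{\mathrm h}$ be the closed unit ball around $X$. For $\rho>0$ put
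\[
F_\rho(Y):=\psi(f(Y))+\rho\,v(Y)^2,\qquad\eta:=p^\star-\inf_BF_\rho+1/\rho .
\]
We claim that $\eta\to0$ as $\rho\to\infty$. Otherwise there are $\gamma>0$ and $Y_k\in B$ with $\psi(f(Y_k))\le p^\star-\gamma$ and $v(Y_k)\to0$. The class of $(Y_k)_k$ in $\ell^\infty(\cC)/c_0(\cC)$ is then feasible. The limit of $\psi$ along a free ultrafilter is a state that gives it a value at most $p^\star-\gamma$, which is impossible.

Ekeland's principle \cite{Ekeland} gives $Y\in B$ with $\|Y-X\|\le\sqrt\eta$ and $F_\rho(Y)\le F_\rho(X)$ that minimizes $F_\rho+\sqrt\eta\,\|\cdot-Y\|$ on $B$. Thus $\rho\delta^2\le\psi(f(X)-f(Y))=O(\sqrt\eta)$.

Let $N'$ be the directional derivative of the convex function $N$ at $w=(g(Y),h(Y))$. It is sublinear, $N'\le N$, and $N'(-w)=-\delta$. For large $\rho$ the point $Y$ is interior to $B$, so
\[
\psi(\nabla_Yf(p))+\sqrt\eta\,\|p\|+2\rho\delta\,N'(\nabla_Yg(p),\nabla_Yh(p))\ge0\qquad\forall p\in\cC^n_{\mathrm h}.
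\]
Apply Lemma~\ref{lem:HB} to $S=2\rho\delta N'$ and to the cone of all $((\nabla_Yg(p),\nabla_Yh(p)),r)$ with $r\ge\psi(\nabla_Yf(p))+\sqrt\eta\|p\|$. We get $(\mu,\lambda)$ as in \eqref{eq:dual}, of norm at most $2\rho\delta$, which satisfy \eqref{eq:asym2} with $\sqrt\eta$ in place of $\epsilon$. From $\Lambda(-w)\le-2\rho\delta^2$ we also get
\[
\sum_i\mu_i(g_i(Y)+\delta)+\sum_j\big(\lambda_j(h_j(Y))+\delta\|\lambda_j\|\big)\le0 .
\]
Every term is non-negative, hence zero. This proves \eqref{eq:asym} for large $\rho$.

Next, let $q,s_i$ be as in \eqref{eq:ess} and put $p=q(Y)$. For $\epsilon\le1$ and a constant $C$ independent of $\epsilon$,
\[
\|\nabla_Yh_j(p)\|\le C\delta,\qquad\nabla_Yg_i(p)+(s_ig_i+g_is_i^*)(Y)\ge-C\delta .
\]
Since $g_i(Y)+\delta\ge0$, Eq.~\eqref{eq:asym1} and Cauchy--Schwarz give $\mu_i(s_i(Y)g_i(Y))=-\delta\mu_i(s_i(Y))$. So \eqref{eq:asym} yields $\psi(\nabla_Yf(q(Y)))\ge-O(\epsilon)$, and \eqref{eq:ess} follows as $\epsilon\to0$.

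Finally, take $f=x_1$, $h_1=x_1x_2x_1+x_2^3$, $h_2=i[x_1,x_2]$ and the scalar point $X=0$. Let $q$ be a tangent field with $q(0)=(\alpha,\beta)$. In commuting variables, $\nabla_xh_1(q)$ is a multiple of the cubic $h_1$ and has quadratic part $2\alpha x_1x_2+\beta(x_1^2+3x_2^2)$. Hence $q(0)=0$, and \eqref{eq:ess} holds. But \eqref{eq:asym2} requires real numbers with $|1-2\lambda_1Y_1Y_2|\le\epsilon$ and $|\lambda_1|(Y_1^2+3Y_2^2)\le\epsilon$, which forces $\epsilon\ge1/2$.
\end{proof}

\section{Non-commutative constraint qualification}\label{sec:cq}

\subsection{Regular constraints}

Let $X$ be feasible. A direction $p\in\A(X)^n$ is \emph{tangent} if $\nabla_Xh(p)=0$. It is \emph{inward} if it is Hermitian and tangent, and there are $\beta,r>0$ with $\nabla_Xg_i(p)+\beta g_i(X)\ge r$ for all $i$. Terms of the form $sg_i(X)+g_i(X)s^*$ can be absorbed into this inequality by changing $\beta$ and $r$, because
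\begin{equation}\label{eq:absorb}
\pm(sG+Gs^*)\le\eta\|s\|^2+\eta^{-1}\|G\|\,G\qquad(G\ge0,\ \eta>0).
\end{equation}
An \emph{elementary map} sends $r=(r_1,\dots,r_{m'})$ to the $n$-tuple with entries
\[
R(r)_k=\sum_{j,l}\big(a_{jkl}\,r_j\,b_{jkl}^*+b_{jkl}\,r_j\,a_{jkl}^*\big),
\]
a finite sum with fixed $a_{jkl},b_{jkl}\in\Pol$. We write $R_X$ when the coefficients are evaluated at $X$.

\begin{defin}\label{def:regular}
A system of constraints is \emph{regular} if:
\begin{enumerate}[label={\rm(R\arabic*)}]
\item there is an elementary map $R$ such that, for every feasible $X$ and $p\in\A(X)^n_{\mathrm h}$, the tuple $p-R_X(\nabla_Xh(p))$ is the value at $X$ of a tangent field;
\item every feasible $X$ has an inward direction.
\end{enumerate}
A problem has \emph{$L$ regular blocks} if the variables split as $x=(x^1,\dots,x^L)$ and the constraints consist of a regular system in each $x^l$, together with $i[x_a,x_b]=0$ for all $x_a,x_b$ in different blocks.
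\end{defin}

By (R1), $p-R_X(\nabla_Xh(p))$ is tangent for all $p\in\A(X)^n$, and every Hermitian tangent direction is the value of a tangent field. Without inequalities, (R2) holds trivially.

\begin{prop}\label{prop:mfcq}
A system that satisfies ncMFCQ is regular.
\end{prop}
\begin{proof}
By \cite[Defs.~4.8, 4.14]{AKGVN}, ncMFCQ has two parts. The first writes each $p\in\Pol^n$, modulo $I$, as $P_0(p)+\dots+P_{m'}(p)$. Here $\nabla_xh_j(P_k(p))\in I$ for $k\ne j$, and for $j\ge1$ the tuple $P_j(p)$ equals, modulo $I$, a fixed elementary map applied to $\nabla_xh_j(p)$. Let $R$ be the sum of these maps. Then $p-R(\nabla_xh(p))\equiv P_0(p)$ modulo $I$, which gives (R1). The second part provides a tangent field $q$ with $\nabla_xg_i(q)+s_ig_i+g_is_i^*-r\in M+I$ for some $r>0$. By \eqref{eq:absorb}, $q(X)$ is inward.
\end{proof}

\begin{eg}\label{eg:meas}
A finite family of measurements is a regular system. Different measurements share no constraints, so we consider one of them, with variables $e_1,\dots,e_d$.

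For a general measurement the constraints are $e_a\ge0$ and $\sum_ae_a=1$. Take $R(r)_a=r/d$ and the inward direction $(1/d-E_a)_a$.

For a projective measurement they are $e_a^2=e_a$ and $\sum_ae_a=1$. The gradients in a Hermitian direction $p$ are $r_a=p_aE_a+E_ap_a-p_a$ and $r=\sum_ap_a$. With $c=\sum_bp_bE_b$, comparing blocks with respect to the orthogonal projections $E_b$ gives
\[
p_a-[c,E_a]=E_ar_aE_a-(1-E_a)r_a(1-E_a)+\sum_{b\ne a}E_a\Big(r+\sum_{k\ne a,b}r_k\Big)E_b .
\]
Taking Hermitian parts proves (R1), since $([s,e_a])_a$ is a tangent field for every polynomial $s=-s^*$. This system violates ncMFCQ already for $d=2$. At the scalar point $(1,0)$ its three gradients are non-zero and linearly dependent, which the decomposition in the preceding proof forbids.
\end{eg}

\subsection{Strong KKT conditions}

\begin{theo}[Main theorem]\label{thm:main}
Consider an NPO problem, not necessarily Archimedean, with an arbitrary objective $f$.
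\begin{enumerate}[\rm(a)]
\item If the constraints are regular, in particular if they satisfy ncMFCQ, then the problem satisfies bounded strong ncKKT.
\item If the problem has $L$ regular blocks, for any $L$, then it satisfies strong ncKKT.
\end{enumerate}
\end{theo}

In contrast with the partial conditions of \cite{AKGVN}, the variations in (b) range over the joint algebra of all blocks. We need two lemmas. The first is a variant of \cite[Lemma~4.3]{AKGVN}.

\begin{lemma}\label{lem:curve}
Let $X$ be feasible and $q$ a tangent field. There is a smooth curve $X(t)\in C^*(X)^n_{\mathrm h}$, defined for small $|t|$, with $X(0)=X$, $\dot X(0)=q(X)$ and $h(X(t))=0$. If $q(X)$ is inward, then $X(t)$ is feasible for small $t\ge0$.
\end{lemma}
\begin{proof}
Solve $\dot X(t)=q(X(t))$ in the Banach space $C^*(X)^n_{\mathrm h}$. As $q$ is a tangent field, $\|\frac d{dt}h(X(t))\|\le C\|h(X(t))\|$, so $h(X(t))=0$ by Gr\"onwall's inequality. In the inward case, for small $t\ge0$,
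\[
g_i(X(t))=(1-\beta t)g_i(X)+t\big(\nabla_Xg_i(q(X))+\beta g_i(X)\big)+O(t^2)\ge rt-O(t^2).\qedhere
\]
\end{proof}

The second lemma is the K\"unneth formula in degree one. It says that, at an irreducible tuple, a direction that preserves commutation between the blocks is local up to an infinitesimal unitary conjugation.

\begin{lemma}\label{lem:kunneth}
Let $X=(X^1,\dots,X^L)$ be an irreducible tuple of Hermitian operators in which different blocks commute.
\begin{enumerate}[\rm(a)]
\item Multiplication identifies the algebraic tensor product $\A(X^1)\otimes\dots\otimes\A(X^L)$ with $\A(X)$.
\item Let $p\in\A(X)^n_{\mathrm h}$ satisfy $[p_a,X_b]=[p_b,X_a]$ whenever $a,b$ lie in different blocks. Then $p=[c,X]+u$, where $c=-c^*\in\A(X)$ and the entries of the $l$-th block $u^l$ belong to $\A(X^l)_{\mathrm h}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The centre of the von Neumann algebra generated by $X^l$ commutes with all of $X$, so this algebra is a factor. For a factor $\mathcal M$, multiplication is injective on $\mathcal M\otimes\mathcal M'$ \cite[Thm.~5.5.4]{KR}. Apply this to one block at a time.

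(b) Write $\A(X)=\A\otimes\B$, where $\A=\A(X^1)$ and $\B$ is generated by the other blocks. Both algebras have trivial centre. So the map $d:\A\to\A^{n_1}$, $d(s)=[s,X^1]$, has kernel $\CC1$. Choose a linear functional $\tau$ on $\A$ with $\tau(1)=1$, and a linear map $\theta:\A^{n_1}\to\A$ with $\theta(d(s))=s-\tau(s)1$. Put $c_1=(\theta\otimes\id)(p^1)$. For $b$ outside the first block, the hypothesis gives
\[
[c_1,X_b]=(\theta\otimes\id)([p^1,X_b])=(\theta d\otimes\id)(p_b)=p_b-(\tau\otimes\id)(p_b).
\]
Thus $p'=p-[c_1,X]$ has $p'_b\in\B$ for all such $b$. By the Jacobi identity, $p'$ satisfies the same commutator equations as $p$. For $a$ in the first block we get $[p'_a,X_b]=[p'_b,X_a]=0$. So $p'_a$ commutes with $\B$, and therefore $p'_a\in\A$.

Now repeat the argument inside $\B$, which does not alter the first block. We end with $p=[c,X]+u$, where $u^l$ has entries in $\A(X^l)$. Taking Hermitian parts replaces $c$ by $(c-c^*)/2$ and $u$ by $(u+u^*)/2$.
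\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(X,\psi)$ be a solution of a problem with $L\ge1$ regular blocks. We first show that
\begin{equation}\label{eq:inward}
\psi(\nabla_Xf(p))\ge0\qquad\text{for every inward direction }p .
\end{equation}

Suppose that $X$ is irreducible and $\psi$ is given by a unit vector $\xi$. Since $f(X)\ge p^\star$, we have $f(X)\xi=p^\star\xi$. Tangency to the commutation constraints is the hypothesis of Lemma~\ref{lem:kunneth}(b), so $p=[c,X]+u$. The first summand contributes $\psi([c,f(X)])=0$. Moreover, $\nabla_Xh(u)=0$ and
\[
\nabla_Xg_i(u)=\nabla_Xg_i(p)-cg_i(X)-g_i(X)c^*.
\]
By \eqref{eq:absorb}, each $u^l$ is an inward direction at $X^l$ for the $l$-th system. By (R1) and Lemma~\ref{lem:curve}, it is the velocity of a curve in $C^*(X^l)$ that satisfies the $l$-th system for small $t\ge0$. This curve commutes with the other blocks, so with those held fixed it is feasible. Optimality gives $\psi(\nabla_Xf(0,\dots,u^l,\dots,0))\ge0$. Summing over $l$ proves \eqref{eq:inward}.

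In general, the states $\phi$ of $C^*(X)$ with $\phi(f(X))=p^\star$ form a weak$^*$ closed face $\mathcal F$ of the state space. An extreme point $\phi$ of $\mathcal F$ is pure. Its GNS representation $\pi$ therefore gives an irreducible solution $\pi(X)$, at which $\pi(p)$ is inward. So $\phi(\nabla_Xf(p))\ge0$, and \eqref{eq:inward} follows from the Krein--Milman theorem.

We now construct the multipliers. By (R2), each $X^l$ has an inward direction in its own algebra. Their concatenation $q$ is tangent to the commutation constraints, so it is inward. Scale it so that $\nabla_Xg_i(q)+\beta_0g_i(X)\ge1$ for all $i$ and some $\beta_0$. If $p$ is Hermitian and tangent, $\beta\ge0$ and $\delta>N(\nabla_Xg(p)+\beta g(X),0)$, then $p+\delta q$ is inward. By \eqref{eq:inward}, inequality \eqref{eq:lin} holds for all Hermitian tangent $p$, with $K=\psi(\nabla_Xf(q))\ge0$.

As in the proof of Theorem~\ref{thm:char}, Lemma~\ref{lem:HB} now gives positive functionals $\mu_i$ on $C^*(X)$ that satisfy \eqref{eq:slack} and for which
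\[
\ell(p):=\psi(\nabla_Xf(p))-\sum_i\mu_i(\nabla_Xg_i(p))
\]
vanishes on tangent directions. Hence $\ell$ factors through the real linear map $\nabla_Xh:\A(X)^n_{\mathrm h}\to\A(X)^{m'}_{\mathrm h}$. Extend the resulting functional linearly to $\A(X)^{m'}_{\mathrm h}$ and complexify. Its components $\lambda_j$ satisfy \eqref{eq:stat}, which proves (b).

If $L=1$, then (R1) gives $\ell=\ell\circ R_X\circ\nabla_Xh$. As in \cite[Lemma~4.13]{AKGVN}, we may then take $\lambda=\ell\circ R_X$. This functional is bounded, which proves (a).
\end{proof}

\section{Bounds on the multipliers}\label{sec:bounds}

We now ask whether the multipliers in Theorem~\ref{thm:main}(b) can be chosen bounded. The answer depends on the type of constraints.

\subsection{Inequality constraints}

\begin{prop}\label{prop:counter}
There is an Archimedean problem with two regular blocks, each satisfying ncMFCQ, that satisfies neither bounded strong nor normed ncKKT.
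\end{prop}
\begin{proof}
The blocks are $(e,s,y)$ and $(b,c)$, with constraints
\[
e,\ \ 1-e,\ \ e-ysy,\ \ 1-s^2,\ \ 1-y^2\ \ge0\qquad\text{and}\qquad i[b,c]=0,\ \ 1-b^2-c^2\ge0 .
\]
The problem is Archimedean, as $1-e^2=(1-e)+e(1-e)e+(1-e)e(1-e)$. Along the fields $(1-2e,-s,-y/2)$ and $(-b,-c)$, every inequality $g_i$ has gradient $r_i-\beta_ig_i$ with constants $r_i,\beta_i>0$. In the second block all gradients of $i[b,c]$ lie in the ideal it generates, so we can take $P_0(p)=p$ and $P_1=0$. Both blocks thus satisfy ncMFCQ. Put $w=2-s$ and
\[
f=e+wew-ysy-b\,sw\,c-c\,sw\,b+111\big(c^2+(y-b)^2+w(y-b)^2w\big).
\]

We first show that $f\ge0$ on feasible tuples. It suffices to treat irreducible ones, where $b,c$ are real numbers. By the symmetry $(y,b,c)\mapsto-(y,b,c)$ we may assume $b\ge0$. The case $c=0$ is clear. Otherwise let $(\alpha,\beta)=(b,c)/\sqrt{b^2+c^2}$. Then
\begin{align*}
E+WEW&=(\alpha+\beta W)E(\alpha+\beta W)+(\beta-\alpha W)E(\beta-\alpha W)\\
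&\ge(\alpha+\beta W)YSY(\alpha+\beta W).
\end{align*}
For a unit vector $\xi$, put $\eta=Y(\alpha+\beta W)\xi-Y\xi$ and $\epsilon^2=c^2+\|(Y-b)\xi\|^2+\|(Y-b)W\xi\|^2$. Since $\beta b=\alpha c$,
\[
\eta-cW\xi=(\alpha-1)\big((Y-b)\xi+b\xi+cW\xi\big)+\beta(Y-b)W\xi .
\]
From $0\le1-\alpha\le\beta^2$, $b|\beta|\le|c|$ and $\|W\|\le3$ we get $\|\eta-cW\xi\|\le6|\beta|\epsilon$. Hence $\|\eta\|\le9\epsilon$ and $b\|\eta-cW\xi\|\le6\epsilon^2$. Therefore
\begin{align*}
\langle\xi,(E+WEW-YSY)\xi\rangle&\ge2\re\langle Y\xi,S\eta\rangle+\langle\eta,S\eta\rangle\\
&\ge2bc\langle\xi,SW\xi\rangle-(18+12+81)\epsilon^2,
\end{align*}
which says that $\langle\xi,f\xi\rangle\ge0$.

For $0<\tau\le1/2$, define a tuple $X_\tau$ and a vector $\xi$ on $\CC^2$ by
\[
S=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad E=\frac{\tau^2}2\begin{pmatrix}3&-\sqrt3\\-\sqrt3&1\end{pmatrix},\quad Y=B=\tau,\quad C=0,\quad\xi=\frac12\begin{pmatrix}\sqrt3\\1\end{pmatrix}.
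\]
The tuple is feasible, and $(E-YSY)\xi=EW\xi=0$. So it is a solution, and $p^\star=0$. In the direction that moves $C$ by $S$ and fixes the other variables, the gradient of $f$ is $-2\tau W$, with average $-3\tau$. The gradients of all constraints vanish, except that of $i[e,c]$, which is $i[E,S]$ and has norm $\sqrt3\,\tau^2$.

Now let $X=\bigoplus_{k\ge1}X_{2^{-k}}$, and let $\psi$ be the mixture of the vectors $\xi$ with weights $2^{-k}$. This is again a solution. Move $C$ by $4^kS$ on the first $k_0$ summands and by $0$ on the others. This direction lies in $C^*(X)$, because the numbers $2^{-k}$ are isolated in the spectrum of $Y$. Bounded multipliers would give $3k_0\le\sqrt3\,\|(\mu,\lambda)\|$ for every $k_0$, which is absurd. By Theorem~\ref{thm:char}(b), normed ncKKT fails as well.
\end{proof}

This problem satisfies strong ncKKT by Theorem~\ref{thm:main}. So the inclusion of the strong class in the normed class, stated in \cite[Prop.~3.20]{AKGVN}, requires the bounded reading of the definition. With that reading, it is an equality for Archimedean problems.

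\subsection{Equality constraints}

For a state $\psi$ and an integer $D$, define a Hilbertian seminorm on $\A(X)$ by
\[
\|a\|_\psi^2:=\sum_{w}\psi\big(w(X)^*(a^*a+aa^*)w(X)\big),
\]
where $w$ runs over the words of length at most $D$. For a tuple we add the squared seminorms of the entries.

\begin{theo}\label{thm:bilinear}
Consider a problem with two regular blocks and no inequality constraints, and let $\kappa>0$. There are $D$ and $K$ such that every solution $(X,\psi)$ with $X=(Y,Z)$ and $\|X\|\le\kappa$ has multipliers with the following properties, for all $a\in\A(Y)$ and $b\in\A(Z)$.
\begin{enumerate}[\rm(a)]
\item The multipliers of the commutation constraints satisfy $|\lambda_j(ab)|\le K\|a\|_\psi\|b\|_\psi$.
\item All multipliers satisfy $|\lambda_j(ab)|\le K\|a\|\|b\|$.
\item If the irreducible representations of $C^*(Y)$ have dimension at most $d$, then $\|\lambda_j\|\le Kd^2$ for all $j$.
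\end{enumerate}
\end{theo}

The key point is that weighting a variation of one block by an almost central element of the other changes the objective only slightly. To state this, write $\A=\A(Y)$ and $\B=\A(Z)$, and let $T_Y\subset\A^{n_1}$ and $T_Z\subset\B^{n_2}$ be the spaces of tangent directions of the two systems. They contain $[\A,Y]$ and $[\B,Z]$, respectively. Put $\ell_Y(p)=\psi(\nabla_Xf(p,0))$ and $\ell_Z(p)=\psi(\nabla_Xf(0,p))$. Let $h^l,R^l$ be the constraints and the elementary map of block $l$.

Let $D$ be the sum of $\deg f$, the largest degree of a constraint, and the largest degree of a coefficient of $R^1$ or $R^2$. Below, $K$ denotes constants that depend only on $f$, $h$, $R^1$, $R^2$ and $\kappa$.

\begin{lemma}\label{lem:glaeser}
In the setting of Theorem~\ref{thm:bilinear}, let $\psi$ be given by a unit vector $\xi$. For all $a\in\A$, $b\in\B$, $u\in T_Y$ and $v\in T_Z$,
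\begin{equation}\label{eq:glaeser}
|\ell_Z(av)|\le K\|[a,Y]\|_\psi\|v\|_\psi,\qquad|\ell_Y(ub)|\le K\|u\|_\psi\|[b,Z]\|_\psi .
\end{equation}
\end{lemma}
\begin{proof}
By symmetry it suffices to prove the first inequality. The seminorm is invariant under adjoints, so we may take $a$ and $v$ Hermitian. We may also assume $p^\star=0$, so that $F=f(X)\ge0$ and $F\xi=0$. For words $w_1,w_2,w_3$ in $X$ of length at most $D$, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
|\psi(w_1\,s\,w_2\,s'\,w_3)|\le K\|s\|_\psi\|s'\|_\psi\qquad\forall s,s'\in\A(X).
\end{equation}

Consider a smooth curve $Y(t)=Y+tu+t^2u_2+o(t^2)$ in $C^*(Y)^{n_1}_{\mathrm h}$ with $h^1(Y(t))=0$ and $u\in\A^{n_1}$. We claim that
\begin{equation}\label{eq:second}
\psi(f(Y(t),Z))=\gamma t^2+o(t^2),\qquad0\le\gamma\le K\|u\|_\psi^2 .
\end{equation}
The curve is feasible for both signs of $t$, so the linear term $\ell_Y(u)$ vanishes and $\gamma\ge0$. By (R1) and Lemma~\ref{lem:curve}, this shows that $\ell_Y$ vanishes on all of $T_Y$. Hence $\ell_Y=\ell_Y\circ R^1_Y\circ\nabla_Yh^1$ on $\A^{n_1}$, and by continuity on $C^*(Y)^{n_1}$.

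Let $f_2$ and $h_2$ be the coefficients of $t^2$ in $f(Y+tu,Z)$ and $h^1(Y+tu)$. The constraint gives $\nabla_Yh^1(u_2)=-h_2$, so
\[
\gamma=\psi(f_2)+\ell_Y(u_2)=\psi(f_2)-\ell_Y(R^1_Y(h_2)).
\]
This is a fixed linear combination of terms as in \eqref{eq:cs}, with $s,s'$ entries of $u$, which proves \eqref{eq:second}. The same holds for curves in the second block.

Apply \eqref{eq:second} to $Y(t)=e^{ita}Ye^{-ita}$, whose velocity is $i[a,Y]$. Since $a$ commutes with $Z$, we have $f(Y(t),Z)=e^{ita}Fe^{-ita}$. As $F\xi=0$, we obtain
\begin{equation}\label{eq:dirichlet}
\psi(aFa)\le K\|[a,Y]\|_\psi^2 .
\end{equation}

Next, let $Z(t)$ be a curve from Lemma~\ref{lem:curve} with velocity $v$, and let $\gamma\le K\|v\|_\psi^2$ be its coefficient in \eqref{eq:second}. Put $F'=\nabla_Xf(0,v)$. For $\alpha\in\CC$, the expectation of the positive operator $f(Y,Z(t))$ in the vector $\xi+t\alpha a\xi$ is
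\[
t^2\big(\gamma+2\re(\bar\alpha\,\psi(aF'))+|\alpha|^2\psi(aFa)\big)+o(t^2).
\]
So $|\psi(aF')|^2\le\gamma\,\psi(aFa)$, and \eqref{eq:dirichlet} gives $|\psi(aF')|\le K\|[a,Y]\|_\psi\|v\|_\psi$.

Finally, $\ell_Z(av)-\psi(aF')$ is a fixed linear combination of terms $\psi([w_1,a]v_kw_2)$ with words $w_1,w_2$. Expand $[w_1,a]$ by the Leibniz rule. Only the commutators $[Y_j,a]$ survive, and \eqref{eq:cs} gives the required bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bilinear}]
Suppose first that $X$ is irreducible and $\psi$ is a vector state. Then $\A(X)=\A\otimes\B$ by Lemma~\ref{lem:kunneth}(a). Form the Hilbert space associated with $(\A^{n_1},\|\cdot\|_\psi)$, and let $P_Y\ge Q_Y$ be the orthogonal projections onto the closures of $T_Y$ and $[\A,Y]$. Define $P_Z\ge Q_Z$ in the same way. By Lemma~\ref{lem:glaeser}, the formulas
\[
\Phi_1(u,[b,Z])=\ell_Y(ub),\qquad\Phi_2([a,Y],v)=-\ell_Z(av)
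\]
define bilinear forms of norm at most $K$, on the ranges of $P_Y,Q_Z$ and of $Q_Y,P_Z$ respectively. They agree on the ranges of $Q_Y,Q_Z$, since
\[
\ell_Y([a,Y]b)+\ell_Z(a[b,Z])=\psi([ab,f(X)])=0 .
\]
Therefore
\[
\Phi(u,v):=\Phi_1(P_Yu,Q_Zv)+\Phi_2(Q_Yu,(P_Z-Q_Z)v)
\]
extends both of them and has norm at most $2K$.

Define functionals $\lambda_{jk}$ on $\A\otimes\B$ by $\Phi(u,v)=i\sum_{j,k}\lambda_{jk}(u_jv_k)$. They satisfy (a), and hence (b). The gradient of $i[y_j,z_k]$ is $iu_j[b,Z_k]$ in the direction $(ub,0)$, and $-i[a,Y_j]v_k$ in the direction $(0,av)$. So the remainder
\[
\varrho(p):=\psi(\nabla_Xf(p))-\sum_{j,k}\lambda_{jk}\big(\nabla_X(i[y_j,z_k])(p)\big)
\]
vanishes on $(T_Y\otimes\B)\oplus(\A\otimes T_Z)$.

Elements of $\B$ commute with the coefficients of $\nabla_Yh^1$ and $R^1_Y$. By (R1), it follows that $p^1-R^1_Y(\nabla_Yh^1(p^1))\in T_Y\otimes\B$ for all $p^1\in\A(X)^{n_1}$, and similarly for the second block. Thus the components of
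\[
r\mapsto\varrho(R^1_Y(r),0)\qquad\text{and}\qquad r\mapsto\varrho(0,R^2_Z(r))
\]
serve as multipliers for $h^1$ and $h^2$ in \eqref{eq:stat}. They satisfy (b), because $|\varrho(ub,0)|\le K\|u\|\|b\|$ and $|\varrho(0,av)|\le K\|a\|\|v\|$ for all $u\in\A^{n_1}$ and $v\in\B^{n_2}$. Replacing every multiplier by its Hermitian part preserves \eqref{eq:stat}, (a) and (b).

Under the hypothesis of (c), the standard polynomial of degree $2d$ vanishes on $C^*(Y)$ by the Amitsur--Levitzki theorem. Being multilinear, it vanishes on the factor generated by $Y$. This factor then contains no copy of $M_{d+1}(\CC)$, so $\A\cong M_k(\CC)$ with $k\le d$. In terms of matrix units, each $s\in\A(X)$ is $\sum e_{\alpha\beta}b_{\alpha\beta}$ with $b_{\alpha\beta}\in\B$ and $\|b_{\alpha\beta}\|\le\|s\|$. So (b) implies (c).

For a general solution, consider the face $\mathcal F$ from the proof of Theorem~\ref{thm:main}. Let $\mathcal F_0$ consist of those $\phi\in\mathcal F$ for which $(X,\phi)$ has multipliers with properties (a)--(c). Pulling back along GNS representations shows that $\mathcal F_0$ contains the extreme points of $\mathcal F$. It is convex, where for (a) one uses Cauchy--Schwarz. It is also weak$^*$ closed: the products $ab$ span $\A(X)$, so by (b) every net of such multipliers has a pointwise convergent subnet, and all the conditions pass to the limit. By the Krein--Milman theorem, $\mathcal F_0=\mathcal F$.
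\end{proof}

\section{Applications}\label{sec:app}

\subsection{Quantum Bell inequalities}

In a Bell problem each party holds a finite family of measurements, operators of different parties commute, and $f$ is the Bell polynomial. By Example~\ref{eg:meas}, each party is a regular block.

\begin{cor}\label{cor:bell}
\begin{enumerate}[\rm(a)]
\item Every Bell problem, with any number of parties and with general or projective measurements, satisfies strong ncKKT. In particular it satisfies weak ncKKT, and the SDP constraints of normed ncKKT are valid at every level.
\item For two parties with projective measurements, the multipliers can be chosen with $|\lambda_j(w(X))|\le K$ for all words $w$. The constant $K$ depends only on the Bell problem.
\item If moreover one party has just two measurements with two outcomes each, then the problem satisfies bounded strong and normed ncKKT. The other party is unrestricted.
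\end{enumerate}
\end{cor}
\begin{proof}
Part (a) follows from Theorem~\ref{thm:main}(b) and Remark~\ref{rem:sdp}. Part (b) follows from Theorem~\ref{thm:bilinear}(b) with $\kappa=1$, since each word is a product $ab$ of contractions. For (c), the irreducible representations of a pair of projections have dimension at most two \cite{Halmos}, so Theorem~\ref{thm:bilinear}(c) applies.
\end{proof}

Part (a) justifies the computations with weak ncKKT that are reported, without a proof of validity, in \cite[Sec.~6.2]{AKGVN}. The truncated weak conditions could also be obtained from \cite[Thm.~4.5]{AKGVN} with the field $1/d-e_a$. The multipliers found here are, in addition, independent of the level and defined on the algebra of the optimal strategy.

\subsection{Group relations}

Commutation patterns need not come from a partition into parties; see \cite{MBP} for optimization under general patterns. Projective measurements with any such pattern, with the orthogonality relations included, define the group algebra of a graph product of cyclic groups. For finite-dimensional solutions, group algebras need no qualification.

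\begin{prop}\label{prop:group}
Suppose that there are no inequality constraints and that $\Pol/I$ is $*$-isomorphic to a group algebra $\CC[G]$. Then every solution on a finite-dimensional Hilbert space has bounded multipliers.
\end{prop}
\begin{proof}
Let $\pi:G\to U(d)$ be the representation given by the solution $(X,\psi)$. By linear algebra, it suffices to show that $\psi(\nabla_Xf(p))=0$ for each Hermitian tangent direction $p$. The map $s\mapsto\nabla_Xs(p)$ vanishes on $I$, so it defines a $*$-derivation $\Delta$ on $\CC[G]$. For $\gamma\in G$ write $\Delta(\gamma)=ic_\gamma\pi(\gamma)$. Then $c_\gamma$ is Hermitian and $c_{\gamma\gamma'}=c_\gamma+\pi(\gamma)c_{\gamma'}\pi(\gamma)^*$.

We integrate this cocycle on a larger space. Let $\mathbb S$ be the unit sphere of $\CC^d$ with its uniform probability measure, and put $\varphi_\gamma(\zeta)=(d+1)\langle\zeta,c_\gamma\zeta\rangle-\tr c_\gamma$. By the cocycle identity,
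\[
(U_t(\gamma)F)(\zeta):=e^{it\varphi_\gamma(\zeta)}F(\pi(\gamma)^*\zeta)
\]
is a unitary representation of $G$ on $L^2(\mathbb S)$ for every $t\in\RR$. The isometry $(V\xi)(\zeta)=\sqrt d\,\langle\zeta,\xi\rangle$ intertwines $\pi$ with $U_0$. The moment formula familiar from covariant state tomography,
\[
\int_{\mathbb S}\langle\zeta,c\zeta\rangle\,\zeta\zeta^*\,\mathrm d\zeta=\frac{c+\tr c}{d(d+1)},
\]
gives $V^*\varphi_\gamma V=c_\gamma$. Hence $\frac{\mathrm d}{\mathrm dt}V^*U_t(f)V|_{t=0}=\Delta(f)$. Each $U_t$ is feasible, so $\psi(V^*U_t(f)V)$ is minimal at $t=0$. Its derivative $\psi(\nabla_Xf(p))$ must vanish.
\end{proof}

\section{Conclusion}

Regular constraints imply the bounded strong ncKKT conditions, with no need for Archimedeanity or a sum-of-squares certificate. The strong conditions survive when regular systems are joined by commutation relations, and so they hold for every Bell problem. Boundedness can be lost in this process, although the finite levels of the SDP hierarchy are unaffected.

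We have not determined whether every Bell problem satisfies bounded strong ncKKT, or equivalently normed ncKKT. Proposition~\ref{prop:counter} is not a Bell problem, and the constant in Theorem~\ref{thm:bilinear}(c) grows with the dimension. We also have not tested numerically whether the estimate in Theorem~\ref{thm:bilinear}(a), which is a semidefinite constraint on the state and the multipliers, speeds up the hierarchy.

\end{document}
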